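# A Short Proof for Poisoning-Resilient Binary Frequency Estimation in the Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (USENIX Security 2026) estimate a binary frequency in the shuffle model using the noise $\mathrm{Bin}(n/2,p)+\mathrm{Bin}(n/2,1-p)$. Their main theorem gives privacy, accuracy, robustness and communication guarantees for $\varepsilon\le1$ and an even number $n>60\varepsilon^{-2}\log(4/\delta)$ of users. We give a short, self-contained proof with the same threshold and the same $p$. Privacy follows from one pointwise inequality for the binomial mass function,
$$g(y)\le e^{\varepsilon}g(y-1)+\delta\,g(y+w),$$
which holds for a suitable shift $w$ when $p\le1/2$ and the mean is large enough. The privacy proof needs no concentration inequality, log-concavity theorem or auxiliary mechanism.

For every failure probability $\beta$ we obtain an explicit error bound slightly smaller than theirs. Their $O(\cdot)$ abbreviation of that bound drops an additive term. For $\delta,\beta\le 1/2$, the abbreviation is valid when $\beta$ is fixed or $\beta\ge\delta^{9/\varepsilon^2}$. We show that no choice of $p$ makes it valid uniformly in $\beta$.

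## 1 Introduction

The shuffle model of differential privacy (DP) hides which user sent which message [4]. This lets users generate noise jointly, but it also lets corrupted users bias the result unnoticed. Wu et al. [1] limit that bias with a protocol in which nobody sends more than two messages. Half of the users add a $\mathrm{Ber}(p)$ bit to their input, and the other half add a $\mathrm{Ber}(1-p)$ bit.

The difficult part of their main theorem [1, Thm. 3] is privacy at a value of $p$ small enough to give the claimed accuracy. They introduce an auxiliary mechanism that releases two counts and compute its two-variable likelihood ratio. They then apply four Chernoff bounds and verify two inequalities by calculus in an appendix.

We replace all of this by a two-case inequality for a single binomial. If the mass at a point is at most $e^\varepsilon$ times the mass at its left neighbor, there is nothing to prove. Otherwise the mass function keeps rising for a long stretch, and some $w$ steps later it has grown by a factor of $1/\delta$. The offending mass is therefore at most $\delta$ times a translate of the same distribution, and a translate has total mass one. The inequality survives convolution, and the symmetry of the noise supplies the opposite direction of DP.

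Table 1: Ingredients of privacy proofs for this noise.

| Proof | Likelihood-ratio bounds | Concentration inequalities | Other ingredients |
|---|---|---|---|
| [1, Thm. 5] | two directions, two variables | four Chernoff tails | auxiliary mechanism, calculus lemma |
| [1, Thm. 4] (no explicit $p<1/2$) | one direction, for the convolution | Bernstein | log-concavity under convolution, symmetry |
| Binomial mechanism (Sec. 2) | two directions, one binomial | two Chernoff tails | conditioning on the other binomial |
| Sec. 4.3 | one direction, one binomial | none | conditioning on the other binomial, symmetry |

**Contributions.**

- **A short proof of the main theorem.** Theorem 1 has the hypotheses and parameters of [1, Thm. 3], with accuracy in the explicit form of [1, Thm. 6]. Its proof invokes no outside result.
- **The range of the accuracy claim.** We give ranges of $\beta$ in which the $O(\cdot)$ form of the error bound holds, and prove that some restriction is necessary (Remark 1).
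- **Histograms.** The same inequality gives the guarantees of the low-communication protocol of [1, Thm. 7], with explicit error bounds, when the assignment of users to bins is exactly balanced (Corollary 1).

## 2 Related Work

**Binomial noise.** Binomial noise was introduced to DP by Dwork et al. [5] and used in the shuffle model by Cheu et al. [4]. The standard analysis bounds the ratio of adjacent probabilities from both sides on a central interval, and removes the two tails by Chernoff bounds. See the smoothness lemmas of Ghazi et al. [7], or Grining and Klonowski [8].

**Closest earlier argument.** Balcer and Cheu [2] analyze the protocol in which every user sends $x_i+\mathrm{Ber}(p)$ identical messages. They reduce it to a noisy count and apply the lemmas of [7]. The shortest route we know from earlier work to the privacy claim of [1] is to condition on one group of users and apply this analysis to the other. With the constants of [2], this requires $n\ge200\varepsilon^{-2}\log(2/\delta)$, so reaching the threshold of [1] means redoing the two-sided estimates. We keep the reduction to a count and the formula for adjacent ratios. We dispense with the Chernoff bounds and with one of the two directions.

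**Borrowed techniques.** Comparing a binomial tail term by term with a block nearer the center is a classical device; see Lovász, Pelikán and Vesztergombi [9, Sec. 3.8]. Reflection is used to exchange the two directions of DP in [1, Thm. 4], and by Shvets [10, Lemma 3.2] for differences of Poisson variables. The parameter $\tanh(\varepsilon/2)$ also appears in [1]. Our accuracy lemma is the textbook proof of Bernstein's inequality [3, Ch. 2], specialized to this noise. What we add is the use of the shifted comparison as the $\delta$ term of a pointwise privacy inequality, which we have not seen elsewhere.

## 3 Preliminaries

### 3.1 Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(\mathbf x)\in S]\le e^\varepsilon\Pr[\mathcal M(\mathbf x')\in S]+\delta$$
for every event $S$ and all datasets $\mathbf x,\mathbf x'$ that differ in one record. A shuffle protocol is $(\varepsilon,\delta)$-DP if the multiset of all its messages is. As in [1], users may first receive auxiliary inputs that are independent of the data.

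Logarithms are natural, and we write
$$q=1-p,\qquad L=\log\frac4\delta,\qquad \ell=\log\frac2\beta .$$

### 3.2 Poisoning Robustness

We use the attack model of [1]. A set of $m$ users, fixed before the auxiliary inputs are dealt, may send any valid messages up to the protocol's per-user limit. The other users are honest. The *influence* of the attack is the $\ell_1$ distance between the expected estimates with and without it.

## 4 Binary Frequency Estimation

User $i\in[n]$ holds $x_i\in\{0,1\}$, and the target is $f=\frac1n\sum_ix_i$. Following [1], we take $n$ to be even.

### 4.1 Protocol overview

**The protocol $\mathcal P^B$ of [1].** A uniformly random half of the users receive mode $0$, and the rest receive mode $1$. Each user independently draws a bit $\eta_i$, from $\mathrm{Ber}(p)$ in mode $0$ and from $\mathrm{Ber}(q)$ in mode $1$. User $i$ then sends $x_i+\eta_i$ copies of a fixed symbol. From the shuffled multiset $\mathbf Y$, the analyzer computes $\tilde f=|\mathbf Y|/n-1/2$.

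**The noise as a difference.** Put $N=n/2$. Let $X$ count the mode-0 users with $\eta_i=1$, and let $X'$ count the mode-1 users with $\eta_i=0$. For every assignment of modes, $X$ and $X'$ are independent $\mathrm{Bin}(N,p)$ variables. With $W=X-X'$,
$$|\mathbf Y|=\sum_ix_i+\frac n2+W,\qquad \tilde f-f=\frac Wn. \tag{1}$$
Exchanging $X$ and $X'$ shows that $W$ and $-W$ have the same distribution.

### 4.2 Main guarantee

**Theorem 1** ([1, Thms. 3 and 6]). *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and let $n>60L/\varepsilon^2$ be even. Set $p=24L/(\varepsilon^2n)$, so that $p<2/5$. Then $\mathcal P^B$ has the following properties.*

1. **Privacy.** *It is $(\varepsilon,\delta)$-DP.*
2. **Accuracy.** *For every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$|\tilde f-f|\le\frac{\sqrt{48L\ell}}{\varepsilon n}+\frac{\ell}{3n}. \tag{2}$$
3. **Robustness.** *An attack by $m$ users, each limited to two messages, has influence at most $3m/(2n)$.*
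4. **Communication.** *Each user sends at most two messages. On the all-ones input, each sends $1.5$ in expectation.*

**Remark 1** (The $O(\cdot)$ form). The explicit bound in [1, Thm. 6] is (2) with the square root enlarged. There and in [1, Thm. 3], it is abbreviated to
$$O\!\left(\frac1{\varepsilon n}\sqrt{\log\frac1\delta\,\log\frac1\beta}\right). \tag{3}$$
The right side of (2) is at most
$$\Big(7+\frac\varepsilon3\sqrt{\ell/L}\Big)\frac{\sqrt{L\ell}}{\varepsilon n}.$$
The factor in parentheses is at most $8$ when $\beta\ge\delta^{9/\varepsilon^2}$, and at most $7+\sqrt\ell/3$ always. For $\delta,\beta\le1/2$ we have $L\le3\log(1/\delta)$ and $\ell\le2\log(1/\beta)$. Thus (3) holds with an absolute constant for $\beta\ge\delta^{9/\varepsilon^2}$, and it also holds for each fixed $\beta$. Read with one constant for all $\beta$, however, (3) is false however $p$ is chosen (App. A).

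### 4.3 Privacy Analysis

Let $g$ be the mass function of $\mathrm{Bin}(N,p)$, extended by zero to all integers.

**Lemma 1** (Shift inequality). *Let $\varepsilon>0$, $\delta\in(0,1)$, $N\ge1$ and $p\in(0,1/2]$. Put $a=\tanh(\varepsilon/2)$, $\nu=(N+1)p$ and $w=\lfloor a\nu\rfloor$. If $\nu\ge2L/a^2$, then for every integer $y$,*
$$g(y)\le e^\varepsilon g(y-1)+\delta\,g(y+w). \tag{4}$$

*Proof.* We may assume $0\le y\le N$. For $1\le j\le N$,
$$\frac{g(j)}{g(j-1)}=\frac{(N+1-j)p}{jq}=1+\frac{\nu-j}{qj}. \tag{5}$$

*Case 1: $y\ge(1-a)\nu$.* Then $y\ge1$. Since $q\ge1/2$, (5) gives
$$\frac{g(y)}{g(y-1)}\le1+\frac{2a}{1-a}=e^\varepsilon .$$

*Case 2: $y<(1-a)\nu$.* Note that $1\le w\le a\nu$. For $1\le i\le w$, the integer $j=y+i$ therefore satisfies $j/\nu<1-a(1-i/w)$. In particular $j<\nu\le N$, so (5) and $q\le1$ give $g(j-1)/g(j)\le j/\nu$. Multiplying these bounds and using $1-x\le e^{-x}$,
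$$\frac{g(y)}{g(y+w)}\le\prod_{i=1}^we^{-a(1-i/w)}=e^{-a(w-1)/2}\le e^{a-a^2\nu/2}\le e^{1-L}<\delta.\qquad\square$$

**Proof of Item 1.** By concavity, $a\ge\varepsilon\tanh(1/2)>0.46\,\varepsilon$ for $\varepsilon\le1$. Hence
$$\nu>Np=\frac{12L}{\varepsilon^2}>\frac{2L}{a^2},$$
and Lemma 1 applies. Since $\Pr[W=y]=\mathbb E\,g(y+X')$, averaging (4) over $X'$ gives
$$\Pr[W=y]\le e^\varepsilon\Pr[W=y-1]+\delta\Pr[W=y+w].$$
Summing over $y\in S$ proves the plus-sign case of
$$\Pr[W\in S]\le e^\varepsilon\Pr[W\pm1\in S]+\delta\qquad\text{for all }S\subseteq\mathbb Z. \tag{6}$$
The minus-sign case is the plus-sign case for $-S$, because $W$ is symmetric. The multiset $\mathbf Y$ is determined by its size, and by (1), changing one record shifts that size by $\pm1$. So (6) is exactly $(\varepsilon,\delta)$-DP. $\square$

### 4.4 Accuracy Analysis

**Lemma 2** (Tail of the noise). *Let $N\ge1$, $p,\beta\in(0,1)$ and $\sigma^2=2Npq$. Then*
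$$\Pr\big[|W|\ge\sqrt{2\sigma^2\ell}+\ell/3\big]\le\beta .$$

*Proof.* For $0<\lambda<3$, the bound $j!\ge2\cdot3^{j-2}$ for $j\ge2$ gives $\cosh\lambda-1\le\lambda^2/(2(1-\lambda/3))$. Therefore
$$\mathbb E\,e^{\lambda W}=\big(1+2pq(\cosh\lambda-1)\big)^N\le\exp\frac{\sigma^2\lambda^2}{2(1-\lambda/3)}.$$
Take $s=\sqrt{\sigma^2/(2\ell)}$ and $\lambda=1/(s+1/3)$, so that the last exponent equals $\lambda s\ell$. The threshold in the lemma is $t=(2s+1/3)\ell$, and $\lambda t=\lambda s\ell+\ell$. Markov's inequality gives $\Pr[W\ge t]\le e^{-\ell}=\beta/2$, and symmetry gives the lower tail. $\square$

**Proof of Item 2.** Combine (1) and Lemma 2, using $\sigma^2\le np=24L/\varepsilon^2$. $\square$

### 4.5 Robustness and Communication Analysis

**Proof of Items 3 and 4.** Each user is equally likely to receive either mode, so $\mathbb E\,\eta_i=(p+q)/2=1/2$. An honest user thus sends $x_i+\eta_i\le2$ messages, with mean $x_i+1/2\in\{1/2,3/2\}$. This proves Item 4.

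A corrupted user's mean number of messages lies in $[0,2]$, so it differs from the honest mean by at most $3/2$. Summing over the $m$ corrupted users and dividing by $n$ proves Item 3. $\square$

This completes the proof of Theorem 1.

## 5 Histogram Protocol

Now let $x_i\in[d]$, and let $f_j$ be the frequency of $j$. In the protocol $\mathcal P^{H1}$ of [1], each pair $(j,b)\in[d]\times\{0,1\}$ is dealt at random to $n/(2d)$ users. As in [1, App. C.2], we assume this number is an integer.

A user holding $(j,b)$ sends $x_i$ and runs $k$ independent trials, with success probability $p$ if $b=0$ and $q$ if $b=1$. The user sends one copy of $j$ per success. If label $j$ arrives $C_j$ times, the estimate is $\tilde f_j=C_j/n-k/(2d)$.

**Corollary 1** (cf. [1, Thm. 7]). *Let $\varepsilon\in(0,2]$ and $\delta\in(0,1)$, and let $2d$ divide $n$. Put*
$$L'=\log\frac8\delta,\qquad k=\Big\lceil\frac{240dL'}{\varepsilon^2n}\Big\rceil,\qquad p=\frac{96dL'}{\varepsilon^2nk}.$$
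*Then $\mathcal P^{H1}$ has the following properties.*

1. **Privacy.** *It is $(\varepsilon,\delta)$-DP.*
2. **Accuracy.** *For each $j$ and each $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$|\tilde f_j-f_j|\le\frac{\sqrt{192L'\ell}}{\varepsilon n}+\frac\ell{3n}.$$
*With $\log(2d/\beta)$ in place of $\ell$, this holds for all bins at once.*
3. **Robustness.** *An attack by $m$ users, each limited to $k+1$ messages, moves each expected estimate by at most $(k+1)m/n$. Its influence is at most $2(k+1)m/n$.*
4. **Communication.** *Each user sends at most $k+1$ labels from $[d]$, and $1+k/2$ in expectation.*

*Proof.* Put $N=nk/(2d)$. As in (1), $C_j=nf_j+N+W_j$, where the $W_j$ are independent copies of $W$. We have $p\le2/5$ and $Np=12L'/(\varepsilon/2)^2$. The proof of (6) therefore applies with parameters $(\varepsilon/2,\delta/2)$, and each $C_j$ is $(\varepsilon/2,\delta/2)$-DP.

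Changing one record affects only two counts, and the others are independent of these two. Basic composition [6, Thm. 3.16] states that independent runs of two $(\varepsilon/2,\delta/2)$-DP mechanisms are jointly $(\varepsilon,\delta)$-DP. This gives Item 1.

Item 2 is Lemma 2 with $\sigma^2\le96L'/\varepsilon^2$, followed by a union bound. For Item 3, each user contributes a nonnegative count vector of total at most $k+1$, whether honest or not. Two such vectors differ by at most $k+1$ in each coordinate and by at most $2(k+1)$ in $\ell_1$. Item 4 holds because each trial succeeds with marginal probability $1/2$. $\square$

## 6 Discussion

**Slack in the constants.** The proof of (6) needs only $p\le1/2$ and $np\ge4L/\tanh^2(\varepsilon/2)$, for any $\varepsilon>0$. For $\varepsilon\le1$, the choice $p=20L/(\varepsilon^2n)$ is therefore private for all even $n\ge40L/\varepsilon^2$. We kept the constants $24$ and $60$ to match [1].

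**Scope.** Theorems 4 and 5 of [1] serve there as steps toward the main theorem. We bypass them and do not reprove them. In particular, the former gives a smaller threshold than ours for privacy alone at $p=1/2$. We do not treat the hashed protocol of [1, Thm. 8], whose noise is different.

## 7 Conclusion

The privacy of symmetric binomial-sum noise reduces to one pointwise inequality between a binomial mass function and two of its translates. Together with a moment calculation and a count of messages, it proves the main theorem of Wu et al. with their parameters and an explicit error bound for every failure probability.

## A The Bound (3) Is Not Uniform in $\beta$

This appendix justifies the last sentence of Remark 1. It is not used in the proof of Theorem 1.

**Proposition 1.** *Fix $\varepsilon=1$ and $\delta=1/4$. There is no constant $C>0$ such that, for every large even $n$, some $p\in(0,1/2]$ makes $\mathcal P^B$ both $(\varepsilon,\delta)$-DP and accurate in the sense that*
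$$\Pr\Big[|\tilde f-f|>\frac Cn\sqrt{\log(1/\beta)}\Big]\le\beta\qquad\text{for all }\beta\in(0,1/2].$$

*Proof.* Suppose such a $C$ exists. By (1),
$$\Pr[|W|>t]\le2e^{-t^2/C^2}\qquad\text{for all }t\ge0,$$
since the right side is at least $1$ for $t\le C\sqrt{\log2}$. Integrating gives $npq=\mathbb E\,W^2\le2C^2$, so $np\le4C^2$.

Privacy gives $\Pr[W=0]\le e\Pr[W=1]+1/4$. Also $\Pr[W\ne0]\le\mathbb E(X+X')=np$. Hence $1-np\le e\,np+1/4$, which forces $np>1/5$.

Along a subsequence, then, $Np\to\mu$ for some $\mu\in(0,\infty)$. For each fixed integer $y\ge1$,
$$2e^{-(y-1)^2/C^2}\ge\Pr[W=y]\ge g(y)\,g(0)\longrightarrow e^{-2\mu}\frac{\mu^y}{y!}.$$
Since $y!\le e^{y\log y}$, this fails for large $y$. $\square$
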